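\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amsthm, amsfonts, amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Ran}{\mathcal{R}}
\newcommand{\Nul}{\mathcal{N}}

\begin{document}

\title[Alternating iterations]
{A Short Convergence Proof for Alternating Proper Weak Regular
Splittings of a Semi-monotone Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Two splittings of a rectangular matrix can be used in turn to solve a
linear system. Mishra showed that this iteration converges if both
splittings are proper weak regular and the matrix has a non-negative
Moore--Penrose inverse. We give a proof of a few lines, made of one
identity and one telescoping sum. When the splittings are also regular,
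the same identity shows that the spectral radius of the alternating
iteration is at most that of either splitting, without using
Perron--Frobenius theory or the induced splitting. We also show that the
range and null space conditions in Mishra's theorem on the induced
splitting follow from its other hypotheses.
\end{abstract}
\maketitle

\section{Introduction}

Discretized integral equations, Neumann problems and Markov chains all
produce linear systems
\begin{equation}\label{sys}
Ax=b,\qquad A\in\R^{m\times n},\quad b\in\R^m,
\end{equation}
whose matrix may be singular or rectangular. One then looks for the least
squares solution of minimum norm, $A^\dag b$, where $A^\dag$ is the
Moore--Penrose inverse. Berman and Plemmons \cite{bp} called a splitting
$A=U-V$ \emph{proper} when $U$ has the range and the null space of $A$,
and approximated $A^\dag b$ by the iteration
$x^{i+1}=U^\dag Vx^i+U^\dag b$.

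Benzi and Szyld \cite{bs} analysed iterations that alternate between two
splittings of a square matrix. Mishra \cite{mis} carried their theory
over to two proper splittings $A=M-N=U-V$ of a rectangular matrix, for
which the iteration matrix is
\[
H=U^\dag VM^\dag N .
\]
His main theorem (Theorem 4.2, \cite{mis}) states that the spectral
radius $\rho(H)$ is less than $1$ if $A^\dag\ge0$ and both splittings are
proper weak regular. It has two companions, which assume in addition that
\begin{equation}\label{extra}
\Ran(M+U-A)=\Ran(A),\qquad \Nul(M+U-A)=\Nul(A),
\end{equation}
where $\Ran$ and $\Nul$ denote range and null space. The first says that
$H$ comes from a unique proper splitting, which is weak regular
(Theorem 4.4, \cite{mis}). The second says that
$\rho(H)\le\min\{\rho(U^\dag V),\rho(M^\dag N)\}$ for proper regular
splittings, if $A\ge0$ or if $U^\dag$ and $M^\dag$ have positive row sums
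(Theorems 4.5 and 4.9, \cite{mis}).

Nandi, Sahoo and Mishra \cite{nsm} later obtained three-step versions for
the group inverse. Their comparison result already needs neither $A\ge0$
nor positive row sums. It rests on a Perron vector argument whose
Moore--Penrose version is due to Mishra and Mishra \cite{mm}. Shekhar and
Sharma \cite{ss} treated splittings of the second type. The papers
\cite{mis,nsm,ss} share one plan. They expand the iteration matrix and
regroup its terms to prove convergence. They then construct the induced
splitting under conditions like \eqref{extra}, and compare it with the
given splittings.

The aim of this note is to prove all three results of \cite{mis} with
less work. We do not expand $H$. Instead we let its two factors act on
$A^\dag$ one after the other, which gives at once
\[
HA^\dag\le A^\dag-U^\dag .
\]
Telescoping yields $H^kU^\dag\to0$, and since $U^\dag$ is a left factor of
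$H$, also $H^k\to0$. Iterating the same kind of inequality gives the
comparison. The condition \eqref{extra} is never assumed, and comes out
as a conclusion.

Telescoping is the classical device for weak regular splittings. It goes
back at least to Ortega and Rheinboldt \cite{or}, and is used in
\cite{bs,mis,nsm,ss}. Spectral radii were compared without
Perron--Frobenius theory, in a Banach algebra setting, by Seidman,
Schneider and Arav \cite{ssa}. What we add is the shorter route and the
removal of \eqref{extra}.

Section 2 fixes notation and proves the identity. Section 3 gives a
criterion for convergence and comparison, and Section 4 applies it to
alternating iterations. Section 5 sets the proofs beside the earlier
ones. The whole proof of the main theorem consists of Lemma \ref{id},
Theorem \ref{crit}(a) and the display \eqref{key}.

\section{Prerequisites}

All matrices are real, and $\|\cdot\|$ is the maximum absolute row sum.
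We use three textbook facts \cite{hj}. For a square matrix $T$, we have
$\rho(T)<1$ if and only if $T^k\to0$, and
$\rho(T)=\lim_k\|T^k\|^{1/k}$ (Gelfand's formula). Also
$\rho(XY)=\rho(YX)$ whenever both products exist. The main theorem needs
only the first fact.

\subsection{Generalized inverses}
The matrix $A^\dag$ is the unique $Y$ such that $AYA=A$, $YAY=Y$, and
$AY$ and $YA$ are symmetric. The products $AA^\dag$ and $A^\dag A$ are
the orthogonal projectors onto $\Ran(A)$ and onto
$\Ran(A^\dag)=\Ran(A^T)=\Nul(A)^\perp$, respectively \cite{bg}.

\subsection{Non-negative matrices}
Inequalities between matrices are entrywise, and $X\ge0$ allows $X=0$.
They are preserved under multiplication by a non-negative matrix, and
$0\le X\le Y$ implies $\|X\|\le\|Y\|$. We call $A$ \emph{semi-monotone}
when $A^\dag\ge0$.

\subsection{Proper splittings}
By the description of the projectors above, $A=U-V$ is proper exactly
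when
\begin{equation}\label{proj}
UU^\dag=AA^\dag\quad\text{and}\quad U^\dag U=A^\dag A .
\end{equation}
In that case $\Ran(U^\dag)=\Ran(A^T)$. The next identity is a
rearrangement of the known formulas
$A^\dag=(I-U^\dag V)^{-1}U^\dag=U^\dag(I-VU^\dag)^{-1}$ of \cite{bp,cdp}.
Its group inverse form appears in \cite{ss}.

\begin{lem}\label{id}
If $A=U-V$ is a proper splitting, then
\[
U^\dag VA^\dag=A^\dag-U^\dag=A^\dag VU^\dag .
\]
\end{lem}

\begin{proof}
By \eqref{proj}, both $U^\dag(U-A)A^\dag$ and $A^\dag(U-A)U^\dag$ equal
$A^\dag AA^\dag-U^\dag UU^\dag=A^\dag-U^\dag$.
\end{proof}

\section{Proper Regular \& Proper Weak Regular Splittings}

We recall the two classes of splittings, with the names used in
\cite{mis}.

\begin{defn}
A proper splitting $A=U-V$ with $U^\dag\ge0$ is \emph{proper regular} if
$V\ge0$, and \emph{proper weak regular} if $U^\dag V\ge0$.
\end{defn}

A proper regular splitting is thus proper weak regular, and also
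satisfies $VU^\dag\ge0$. By Lemma \ref{id}, the matrix $T=U^\dag V$
satisfies $TA^\dag=A^\dag-U^\dag$. The following criterion shows that an
inequality is enough to control $\rho(T)$.

\begin{thm}\label{crit}
Let $A=U-V$ be a proper weak regular splitting of a semi-monotone matrix
$A\in\R^{m\times n}$. Suppose that $T\in\R^{n\times n}$ satisfies
\begin{equation}\label{hyp}
T\ge0,\qquad \Ran(T)\subseteq\Ran(A^T),\qquad TA^\dag\le A^\dag-U^\dag .
\end{equation}
Then:\\
(a) $\rho(T)<1$;\\
(b) if $VU^\dag\ge0$, then $\rho(T)\le\rho(U^\dag V)<1$.
\end{thm}

\begin{proof}
The range condition says that $T=A^\dag AT=U^\dag UT$.

(a) Multiply $U^\dag\le A^\dag-TA^\dag$ on the left by $T^k$ and sum. For
every $p\ge0$,
\[
\sum_{k=0}^{p}T^kU^\dag\le A^\dag-T^{p+1}A^\dag\le A^\dag .
\]
The summands are non-negative, so $T^kU^\dag\to0$. Hence
$T^{k+1}=(T^kU^\dag)UT\to0$, that is, $\rho(T)<1$.

(b) Put $W=VU^\dag$. By Lemma \ref{id}, the last condition in \eqref{hyp}
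reads $TA^\dag\le A^\dag W$. Since $T,W\ge0$, induction gives
$0\le T^kA^\dag\le A^\dag W^k$. Therefore
\[
\|T^{k+1}\|=\|(T^kA^\dag)AT\|\le\|A^\dag\|\,\|W^k\|\,\|AT\| .
\]
Taking $k$-th roots and letting $k\to\infty$ gives
$\rho(T)\le\rho(W)=\rho(U^\dag V)$. Finally, $U^\dag V$ itself satisfies
\eqref{hyp}, so $\rho(U^\dag V)<1$ by (a).
\end{proof}

The group inverse form of the inequality $TA^\dag\le A^\dag W$ occurs in
the proof of Theorem 3.3, \cite{nsm}. There $T$ is the iteration matrix
of a second splitting, and the inequality is tested against a Perron
vector. Here $T$ need not be known to come from a splitting, so the
criterion applies directly to $H$.

\section{Application to Convergence of Alternating Iterations}

For two proper splittings $A=M-N=U-V$, the scheme of \cite{mis} for
\eqref{sys} is
\[
x^{i+1/2}=M^\dag Nx^i+M^\dag b,\qquad
x^{i+1}=U^\dag Vx^{i+1/2}+U^\dag b .
\]
Written as a single step, it becomes
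\begin{equation}\label{scheme}
x^{i+1}=Hx^i+Gb,\qquad H=U^\dag VM^\dag N,\quad G=U^\dag+U^\dag VM^\dag .
\end{equation}
The ranges of $H$ and $G$ lie in $\Ran(U^\dag)=\Ran(A^T)$. We begin with
the main theorem.

\begin{thm}[Theorem 4.2, \cite{mis}]\label{main}
If $A\in\R^{m\times n}$ is semi-monotone and the splittings $A=M-N=U-V$
are both proper weak regular, then $\rho(H)<1$.
\end{thm}

\begin{proof}
We have $H=(U^\dag V)(M^\dag N)\ge0$. Lemma \ref{id}, used once for each
splitting, gives
\begin{equation}\label{key}
HA^\dag=U^\dag V(A^\dag-M^\dag)
=A^\dag-U^\dag-(U^\dag V)M^\dag\le A^\dag-U^\dag .
\end{equation}
So Theorem \ref{crit}(a) applies with $T=H$.
\end{proof}

The equalities in \eqref{key} say that $G=(I-H)A^\dag$. Consequently
$x^i-A^\dag b=H^i(x^0-A^\dag b)$, and the iterates tend to $A^\dag b$
from every starting vector.

Next comes the induced splitting. The result below is Theorem 4.4,
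\cite{mis}, with \eqref{extra} moved from the hypotheses to the
conclusion. The choice $B=A(I-H)^{-1}$ and the verification of its
generalized inverse are standard \cite{bs,mis,ss}. The saving comes from
doing this step first and deducing everything else from it.

\begin{thm}\label{induced}
Under the hypotheses of Theorem \ref{main}, there is exactly one proper
splitting $A=B-C$ with $B^\dag C=H$. It is proper weak regular, and
$B^\dag=G$. Moreover, \eqref{extra} holds and $B=M(M+U-A)^\dag U$.
\end{thm}

\begin{proof}
Write $P=A^\dag A$ and $Q=AA^\dag$. We use the following observation
twice. Suppose that
\begin{equation}\label{test}
\Ran(X)\subseteq\Ran(A),\quad \Ran(Y)\subseteq\Ran(A^T),\quad
XY=Q,\quad YX=P .
\end{equation}
Then $XYX=QX=X$ and $YXY=PY=Y$. So $Y=X^\dag$, and by \eqref{proj} $X$
has the range and the null space of $A$.

By Theorem \ref{main} we may define $B=A(I-H)^{-1}$ and $C=B-A$. Since
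$PU^\dag=U^\dag$ and $NP=N$, we have $PH=H=HP$. With $G=(I-H)A^\dag$ this
gives
\[
BG=Q,\qquad GB=(I-H)P(I-H)^{-1}=P .
\]
Thus $(X,Y)=(B,G)$ satisfies \eqref{test}, so $A=B-C$ is proper and
$B^\dag=G$. The splitting is weak regular, because $G\ge0$ by
\eqref{scheme} and
\[
B^\dag C=GB-GA=P-(I-H)P=H\ge0 .
\]
If $A=B_1-C_1$ is proper and $B_1^\dag C_1=H$, then Lemma \ref{id} gives
$B_1^\dag=A^\dag-HA^\dag=B^\dag$, so $B_1=B$.

Finally, let $K=M+U-A$ and $Y=M^\dag BU^\dag$. Each of $M$, $U$ and $B$
satisfies \eqref{proj}, so $UGM=QM+QVP=M+V=K$ and
\[
KY=U(GB)U^\dag=Q,\qquad YK=M^\dag(BG)M=P .
\]
Thus $(K,Y)$ satisfies \eqref{test}. This proves \eqref{extra} and
$K^\dag=Y$, whence $MK^\dag U=QBP=B$.
\end{proof}

We now compare the alternating scheme with its two components. The next
result contains Theorems 4.5 and 4.9, \cite{mis}. Its proof does not use
Theorem \ref{induced}.

\begin{thm}\label{comp}
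Under the hypotheses of Theorem \ref{main}:\\
(a) if $VU^\dag\ge0$, then $\rho(H)\le\rho(U^\dag V)<1$;\\
(b) if $NM^\dag\ge0$, then $\rho(H)\le\rho(M^\dag N)<1$.\\
In particular, if both splittings are proper regular, or if $A\ge0$, then
\[
\rho(H)\le\min\{\rho(U^\dag V),\rho(M^\dag N)\}<1 .
\]
\end{thm}

\begin{proof}
Part (a) follows from \eqref{key} and Theorem \ref{crit}(b). For (b),
Lemma \ref{id} gives
\[
HA^\dag=U^\dag VA^\dag NM^\dag=(A^\dag-U^\dag)NM^\dag
\le A^\dag NM^\dag=A^\dag-M^\dag ,
\]
so Theorem \ref{crit}(b) applies to $T=H$ and the splitting $A=M-N$.

Proper regular splittings satisfy both sign conditions. If $A\ge0$, then
$VU^\dag=AA^\dag VU^\dag=A(U^\dag V)A^\dag\ge0$ by Lemma \ref{id}, and
likewise $NM^\dag\ge0$.
\end{proof}

The sign conditions in (a) and (b) cannot simply be omitted, even for
nonsingular $A$.

\begin{ex}
Take
\[
A=\begin{bmatrix}2&-1\\-1&2\end{bmatrix},\quad
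U=\begin{bmatrix}2&0\\-1&3/2\end{bmatrix},\quad
M=\begin{bmatrix}3/2&-1\\0&2\end{bmatrix}.
\]
All three matrices have non-negative inverses, and
\[
U^\dag V=\begin{bmatrix}0&1/2\\0&0\end{bmatrix},\qquad
M^\dag N=\begin{bmatrix}0&0\\1/2&0\end{bmatrix}.
\]
Both splittings are proper weak regular and
$\rho(U^\dag V)=\rho(M^\dag N)=0$, but $\rho(H)=1/4$.
\end{ex}

\section{Conclusions}

For two proper weak regular splittings of a semi-monotone matrix, the
proofs above differ from the earlier ones as follows.

\begin{itemize}
\item In Theorem \ref{main}, the line \eqref{key} replaces the expansion
and regrouping of $H$. Keeping the term $U^\dag$ in the inequality also
settles the last step. The proof in \cite{mis} retains only
$(I-H)A^\dag\ge0$, and passes from a bound on $\sum_kH^k(I-H)A^\dag$ to a
bound on $\sum_kH^k$. That passage needs a further argument, because
$(I-H)A^\dag$ has a zero row whenever $A$ has a zero column. We never
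need to bound $\sum_kH^k$.

\item In Theorem \ref{induced}, the separate range and null space
computations of \cite{mis} disappear, and so does the hypothesis
\eqref{extra}.

\item In Theorem \ref{comp}, an induction and Gelfand's formula replace
the induced splitting and the Perron--Frobenius arguments of
\cite{mis,nsm}. For proper regular splittings it needs neither
\eqref{extra}, nor $A\ge0$, nor a condition on row sums.
\end{itemize}

The convergence proof does not grow with the number of splittings. Let
$A=U_j-V_j$, $1\le j\le s$, be proper weak regular splittings of a
semi-monotone matrix, and put $T_j=U_j^\dag V_j$. Lemma \ref{id} gives
$T_jA^\dag\le A^\dag$, so
$T_s\cdots T_1A^\dag\le T_sA^\dag=A^\dag-U_s^\dag$. Hence
$\rho(T_s\cdots T_1)<1$ by Theorem \ref{crit}(a).

\begin{thebibliography}{99}

\bibitem{bg} A. Ben-Israel and T. N. E. Greville, \emph{Generalized
Inverses: Theory and Applications}, 2nd ed., Springer, New York, 2003.

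\bibitem{bs} M. Benzi and D. B. Szyld, \emph{Existence and uniqueness of
splittings for stationary iterative methods with applications to
alternating methods}, Numer. Math. \textbf{76} (1997), 309--321.

\bibitem{bp} A. Berman and R. J. Plemmons, \emph{Cones and iterative
methods for best least squares solutions of linear systems}, SIAM J.
Numer. Anal. \textbf{11} (1974), 145--154.

\bibitem{cdp} J.-J. Climent, A. Devesa and C. Perea, \emph{Convergence
results for proper splittings}, in Recent Advances in Applied and
Theoretical Mathematics, 2000, 39--44.

\bibitem{hj} R. A. Horn and C. R. Johnson, \emph{Matrix Analysis}, 2nd
ed., Cambridge University Press, 2013.

\bibitem{mis} D. Mishra, \emph{Proper weak regular splitting and its
application to convergence of alternating iterations}, arXiv:1602.01972.

\bibitem{mm} N. Mishra and D. Mishra, \emph{Two-stage iterations based on
composite splittings for rectangular linear systems}, Comput. Math. Appl.
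\textbf{75} (2018), 2746--2756.

\bibitem{nsm} A. K. Nandi, J. K. Sahoo and D. Mishra, \emph{Three-step
alternating iterations for index one matrices}, arXiv:1811.12246.

\bibitem{or} J. M. Ortega and W. C. Rheinboldt, \emph{Monotone iterations
for nonlinear equations with application to Gauss--Seidel methods}, SIAM
J. Numer. Anal. \textbf{4} (1967), 171--190.

\bibitem{ssa} T. I. Seidman, H. Schneider and M. Arav, \emph{Comparison
theorems using general cones for norms of iteration matrices}, Linear
Algebra Appl. \textbf{399} (2005), 169--186.

\bibitem{ss} V. Shekhar and P. Sharma, \emph{Additional results on
convergence and semiconvergence of three-step alternating iteration
scheme for singular linear systems}, arXiv:2305.04569.

\end{thebibliography}

\end{document}
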